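# Limits of Mean Square Stabilization and Tracking under Multiplicative Noise without a Bound on Expected Control Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous-time linear systems with multiplicative noise, the known stabilizability threshold and tracking error floor concern linear policies or controls of finite expected energy. This paper determines both limits over all nonanticipative controls whose energy is only pathwise finite on bounded intervals, for a known plant and a multi-sinusoidal reference. They equal the linear limits of a reduced plant, obtained by deleting a subspace of free directions. With one or two Brownian motions, control-dependent noise acts exactly as a set of additional noiseless actuators. With a single input that excites three or more linearly independent noise directions, linear policies cannot be improved. With one Brownian motion whose input matrix covers the range of the drift input matrix, a static cubic feedback stabilizes whenever any control does, and it approaches the optimal tracking error. Going beyond the linear limits requires infinite expected control power, but with at most two Brownian motions every moment of order below two can be kept finite on average.

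## I. Introduction

Multiplicative noise models uncertainty that grows with the state or the input. When it depends on the input, it has two familiar effects. Beyond a threshold, no feedback gain stabilizes the plant in mean square [2]–[4]. Below the threshold, following a persistent reference injects noise, so the tracking error typically stays away from zero however cheap the control is. For scalar discrete-time plants the threshold binds nonlinear controllers as well, as expressed by the uncertainty threshold principle [6] and by control capacity [7].

Continuous-time design rests on the same picture. Chen, Xu, and Wang [1] assume that a mean square stabilizing gain exists. They solve the average cost tracking problem over linear policies through a stochastic algebraic Riccati equation (SARE) and a Sylvester equation, and learn both gains from data. Output regulation is studied in [9], and the threshold under sampling and linear feedback in [8]. Nonlinear control is known to help when the multiplicative noise corrupts the measurements [10]. When the state is measured, the restriction to linear gains is supported by the fact that square-integrable controls can stabilize only if a gain can [3], [5].

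Two questions remain. First, mean square stability concerns the state alone, and a smooth feedback can keep the state square integrable while the input is not. The results above therefore do not say which plants can be stabilized. Second, they do not say how small the mean square tracking error can be.

This paper answers both questions for any number of states, inputs, and Brownian motions. We identify a subspace $\mathcal N$ along which the input can move the state almost instantly. Theorems 2 and 3 show that the two limits are the linear limits of the plant modulo $\mathcal N$. Theorem 1 computes $\mathcal N$ in cases that include every plant with at most two Brownian motions or a single input. In particular, the plant of [1],
$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,$$
can be stabilized in mean square if and only if a linear gain stabilizes
$$dx=(Ax+Bv_0+Dv_1)\,dt+Cx\,dw .$$
If $\operatorname{Im}B\subset\operatorname{Im}D$, as for the usual actuator noise $D=\sigma B$ with $\sigma\ne0$, a static cubic feedback suffices (Theorem 4). The model is assumed known throughout.

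The underlying probabilistic effects are classical. The solution of $dx=x^2dw$ is a strict local martingale whose second moment tends to zero [11]. Doubling strategies reach prescribed values with Itô integrals [12], [13], and superlinear noise can stabilize almost surely [14]. Our converse uses a controlled analogue of a maximal inequality of Burkholder for transient Brownian motion [15], and the trace condition of Peres, Popov, and Sousi [16]. The reduced plant is modeled on the regular form of sliding mode control [17]. We are not aware of an earlier characterization of either limit over this class of controls.

Section II states the problem and recalls the linear theory. Section III contains the results, Section IV works out examples, and Section V concludes. The longer proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|v|_Q^2=v^\top Qv$. The drift of a process is the coefficient of $dt$ in its Itô differential. The letter $c$ denotes a finite positive constant that may change from line to line.

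## II. Problem formulation and preliminaries

### A. Problem formulation

The plant $\Sigma$ is
$$dx=(Ax+Bu)\,dt+\sum_{j=1}^J(C_jx+D_ju)\,dw_j,\qquad y=Hx,\qquad x(0)=x_0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a standard Brownian motion in $\mathbb R^J$. We drop the index $j$ when $J=1$. The reference is given by $\dot x_d=A_dx_d$ and $y_d=H_dx_d$. As in [1], the following holds throughout.

**Assumption 1.** $A_d$ is diagonalizable over $\mathbb C$, with all eigenvalues on the imaginary axis.

**Definition 1.** A *control* consists of a filtered probability space, a Brownian motion $w$ of that filtration, and a progressively measurable $u$ with $\int_0^t|u|^2<\infty$ almost surely for every $t$. It is *admissible* if $\limsup_{t\to\infty}t^{-1}\mathbb E\int_0^t|x|^2<\infty$.

Every control determines a unique continuous solution of (1). The definition covers all nonlinear, dynamic, or randomized feedbacks that produce such an input. A *linear policy* is $u=-Kx-Fx_d$ with $K$ mean square stabilizing.

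**Definition 2.** $\Sigma$ is *linearly stabilizable* if a mean square stabilizing gain exists. It is *stabilizable* if, for every $x_0$, some control gives $\mathbb E\int_0^t|x|^2<\infty$ for all $t$ and $\liminf_{t\to\infty}\mathbb E|x(t)|^2=0$.

For $Q>0$, the average tracking error is
$$\rho(u)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t|y-y_d|_Q^2 .$$

**Problem 1.** Decide whether $\Sigma$ is stabilizable. If it is, find the infimum $\rho^*$ of $\rho(u)$ over admissible controls.

### B. Limits of linear policies

The facts in this subsection are essentially known [1], [3]–[5]. For symmetric $M$ of order $n+m$, put
$$\Lambda(M)=[A\ B]M[I\ 0]^\top+[I\ 0]M[A\ B]^\top+\sum_j[C_j\ D_j]M[C_j\ D_j]^\top .$$

**Lemma 1.** The following are equivalent.

1. $\Sigma$ is linearly stabilizable.
2. $\Sigma$ is stabilizable by controls with $\mathbb E\int_0^t|u|^2<\infty$ for all $t$.
3. $\Lambda(M)<0$ for some $M>0$.

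*Proof:* Clearly 1) implies 2). For a control as in 2) and $z=(x,u)$, Itô's formula gives
$$\Lambda\Big(\mathbb E\int_0^tzz^\top\Big)=\mathbb E\,x(t)x(t)^\top-x_0x_0^\top.$$
For each coordinate vector $x_0$, choose a control and a time with $\mathbb E|x(t)|^2<1/n$. Summing gives $M\ge0$ with $\Lambda(M)<0$, and a small perturbation gives 3).

Given 3), put $X=M_{11}$ and $K=-M_{21}X^{-1}$. Since $M_{22}\ge KXK^\top$,
$$(A-BK)X+X(A-BK)^\top+\sum_j(C_j-D_jK)X(C_j-D_jK)^\top\le\Lambda(M)<0 .$$
This is the Lyapunov criterion for mean square stability [3], [4]. ∎

In the next lemma the output may have a feedthrough term, $y=Hx+H'u$. For $\varepsilon>0$, let $\ell_\varepsilon=|y-y_d|_Q^2+\varepsilon(|x|^2+|u|^2)$.

**Lemma 2.** Let $\Sigma$ be linearly stabilizable. There are matrices $P>0$, $\Upsilon>0$, $\Pi$, $F$ and a stabilizing gain $K$, depending on $\varepsilon$, such that $V=x^\top Px+2x^\top\Pi x_d$ satisfies
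$$\operatorname{drift}V+\ell_\varepsilon=|u+Kx+Fx_d|_\Upsilon^2+|y_d|_Q^2-|Fx_d|_\Upsilon^2 . \tag{2}$$
Let $\rho_\varepsilon$ be the time average of $|y_d|_Q^2-|Fx_d|_\Upsilon^2$. The infimum of $\rho$ over linear policies is
$$\rho_{\rm lin}(\Sigma)=\lim_{\varepsilon\downarrow0}\rho_\varepsilon.$$
Moreover, $\rho(u)\ge\rho_{\rm lin}(\Sigma)$ whenever $m_u:=\limsup_t t^{-1}\mathbb E\int_0^t(|x|^2+|u|^2)$ is finite.

*Proof:* For a linearly stabilizable plant and a running cost that is positive definite in $(x,u)$, the SARE has a solution $P>0$ with stabilizing gain $K$ [3], [4]. This is (2) for $x_d=0$, with $\Upsilon=\varepsilon I+H'^\top QH'+\sum_jD_j^\top PD_j$. Since $A-BK$ is Hurwitz, the Sylvester equation
$$(A-BK)^\top\Pi+\Pi A_d=(H-H'K)^\top QH_d$$
has a solution. With $F=\Upsilon^{-1}(B^\top\Pi-H'^\top QH_d)$, comparing coefficients gives (2).

Suppose $m_u<\infty$. Integrate (2) up to a sequence of times tending to infinity along which $\mathbb E|x|^2$ is bounded. This gives $\rho(u)+\varepsilon m_u\ge\rho_\varepsilon$, so $\rho(u)\ge\limsup_{\varepsilon\downarrow0}\rho_\varepsilon$. Every linear policy has $m_u<\infty$, and by (2) the policy $(K,F)$ has error at most $\rho_\varepsilon$. The claims follow. ∎

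## III. Main results

We first determine which displacements of the state cost no time. We then remove them from the plant and construct controllers.

### A. Free directions and useful lemmas

Define the displacement caused directly by the input, and a norm on paths, by
$$Z^u(t)=\int_0^tBu\,dt'+\sum_j\int_0^tD_ju\,dw_j,\qquad \|f\|_\tau^2=|f(\tau)|^2+\int_0^\tau|f|^2 .$$

**Definition 3.** A vector $a\in\mathbb R^n$ is *free* if, for every $\varepsilon>0$, there are $\tau\in(0,\varepsilon]$ and a control with $\mathbb P(\|a+Z^u\|_\tau>\varepsilon)<\varepsilon$. The set of free vectors is $\mathcal N$.

This set depends only on $B,D_1,\dots,D_J$. Choose an orthogonal matrix $[T^\top\ E]$ with $\operatorname{Im}E=\operatorname{span}\mathcal N$.

**Lemma 3.** $\mathcal N$ is a linear subspace. There is $c_0\in(0,1)$ such that, for all $a$, all controls, $0<\tau\le c_0$, and $\lambda>0$,
$$\mathbb P\Big(\sup_{t\le\tau}|T(a+Z^u(t))|\ge\lambda\Big)\le c_0^{-1}\,\mathbb P\big(\|a+Z^u\|_\tau\ge c_0\lambda\big). \tag{3}$$

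The proof is in Appendix A.

**Lemma 4.**

1. Let the columns of $G$ lie in $\mathcal N$, and let $\delta\in(0,1)$. There is a matrix-valued control $U$, zero after time $\delta$, such that
$$\mathbb E\|G\alpha+Z^{U\alpha}\|_\tau^2\le\delta^2|\alpha|^2\quad\text{for all vectors }\alpha\text{ and all }\tau\in[\delta,1]. \tag{4}$$
We call $U$ a *$\delta$-reset for $G$*.
2. If $D_jv\in\mathcal N$ for all $j$, then $Bv\in\mathcal N$.

The proof is in Appendix B.

Let $u^\flat$ be the orthogonal projection of $u$ onto $(\bigcap_j\ker TD_j)^\perp$. Then $TD_ju=TD_ju^\flat$, and $TBu=TBu^\flat$ by Lemma 4. This part of the input is square integrable whenever the state is.

**Lemma 5.** There are $\tau_0,c>0$ such that, for all controls, all $a$ and $x_0$, $0<\tau\le\tau_0$, and $t\ge0$,
$$\mathbb E\int_0^\tau|u^\flat|^2\le c\,\mathbb E\|a+Z^u\|_\tau^2, \tag{5}$$
$$\mathbb E\int_0^t|u^\flat|^2\le c\Big(|x_0|^2+\mathbb E\int_0^{t+1}|x|^2\Big). \tag{6}$$

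The proof is in Appendix C.

To compute $\mathcal N$, put $\mathcal D(v)=[D_1v,\dots,D_Jv]$ and $\widehat B=[B,D_1,\dots,D_J]$. Consider two conditions.

- **(C1)** $\mathbb R^m$ has a basis of vectors $v$ with $\operatorname{rank}\mathcal D(v)\le2$.
- **(C2)** For some matrix $S$, the matrices $\Xi(v)=S\mathcal D(v)\mathcal D(v)^\top S^\top$ satisfy $\operatorname{tr}\Xi(v)>2\lambda_{\max}(\Xi(v))$ for all $v\ne0$.

**Theorem 1.**

1. Under (C1), $\mathcal N=\operatorname{Im}\widehat B$, and the resets can be chosen with $\mathbb E\int|U|^p<\infty$ for all $p\in(0,2)$.
2. Under (C2), $\mathcal N=\{0\}$.

The proof is in Appendix D.

**Remark 1.** Condition (C1) holds whenever $J\le2$. It also holds, for any $J$, if each actuator is affected by at most two Brownian motions. For $m=1$, one of the two conditions always holds: if $\operatorname{rank}\mathcal D(1)\ge3$, choose $S$ with $\Xi(1)=I_3$. This dichotomy reflects the recurrence of Brownian motion in dimensions one and two and its transience from dimension three on.

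### B. Limits of stabilization and tracking

Write $x=T^\top\xi+E\eta$. The *reduced plant* $\Sigma^\circ$ has state $\xi$ and input $(\eta,u)$:
$$d\xi=T(Ax+Bu)\,dt+\sum_jT(C_jx+D_ju)\,dw_j,\qquad y=Hx . \tag{7}$$
If $\mathcal N=\{0\}$, it is $\Sigma$ itself. If $\mathcal N=\mathbb R^n$, it has no state and counts as linearly stabilizable.

A linear policy for $\Sigma^\circ$ prescribes $\eta=-K_\eta\xi-F_\eta x_d$ and $u=-K_u\xi-F_ux_d$. In the actual plant $\eta$ is a state, and it misses its prescribed value by
$$s=Lx+F_\eta x_d,\qquad L=E^\top+K_\eta T,\qquad LE=I. \tag{8}$$
Algorithm 1 cancels this deviation periodically.

> **Algorithm 1: Tracking with periodic resets**
>
> 1. Fix $\varepsilon\in(0,1]$ and $h\in(0,1)$. Apply Lemma 2 to $\Sigma^\circ$ to obtain $K_\eta,K_u,F_\eta,F_u$ and the value $\rho_\varepsilon^\circ$.
> 2. At time $t_i=ih$, record $\alpha_i=s(t_i)$ and start an independent copy $U_i$ of an $h^2$-reset for $E$.
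> 3. On $[t_i,t_{i+1})$, apply $u=-K_uTx-F_ux_d+U_i(t-t_i)\alpha_i$.

**Lemma 6.** Let $\Sigma^\circ$ be linearly stabilizable and fix $\varepsilon$. For all small $h$, Algorithm 1 has the following properties.

1. It is admissible, and $\rho(u)\le\rho^\circ_\varepsilon+ch$ with $c$ independent of $h$.
2. If $x_d=0$, then $\mathbb E\int_t^{t+1}|x|^2\le c_he^{-\lambda t}|x_0|^2$ for some $c_h,\lambda>0$.
3. Under (C1), with the resets of Theorem 1, $\limsup_t t^{-1}\mathbb E\int_0^t|u|^p<\infty$ for all $p\in(0,2)$. If also $x_d=0$, then $\mathbb E\int_0^\infty|u|^p<\infty$.

The proof is in Appendix E. The next two theorems solve Problem 1.

**Theorem 2.** The following are equivalent.

1. $\Sigma$ is stabilizable.
2. $\Sigma^\circ$ is linearly stabilizable.
3. $T\Lambda(M)T^\top<0$ for some $M>0$.
4. There are $c,\lambda>0$ such that, for every $x_0$, some control gives $\mathbb E|x(t)|^2\le ce^{-\lambda t}|x_0|^2$ for all $t$.

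Under (C1), they are also equivalent to linear stabilizability of
$$dx=(Ax+\widehat Bv)\,dt+\sum_jC_jx\,dw_j, \tag{9}$$
and the control in 4) can be chosen with $\mathbb E\int_0^\infty|u|^p<\infty$ for all $p\in(0,2)$. Under (C2), they are equivalent to linear stabilizability of $\Sigma$.

*Proof:* Assume 1). The process $\xi=Tx$ solves (7) with input $(E^\top x,u^\flat)$. By (6), this input has finite expected energy on bounded intervals. Lemma 1, applied to $\Sigma^\circ$, gives 2).

The map $(\xi,\eta,u)\mapsto(x,u)$ is orthogonal, and it turns the operator $\Lambda$ of $\Sigma^\circ$ into $T\Lambda(\cdot)T^\top$. Hence 2) and 3) are equivalent by Lemma 1.

Assume 2) and take $x_d=0$. Under Algorithm 1 the state is linear in $x_0$, say $x(t)=\Phi(t)x_0$. Now apply $u=0$ for an independent time, uniform on $[0,1]$, before starting the algorithm. Then
$$\mathbb E|x(t)|^2\le c|x_0|^2\Big(\mathbf 1_{\{t\le1\}}+\int_{\max(t-1,0)}^t\mathbb E|\Phi|^2\Big).$$
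Lemma 6 gives 4) and the statement on moments of $u$. Clearly 4) implies 1).

Under (C1), $\ker T=\operatorname{Im}\widehat B$. With $\Lambda_0(X)=AX+XA^\top+\sum_jC_jXC_j^\top$, statement 3) says that $T\Lambda_0(X)T^\top<0$ for some $X>0$. By Finsler's lemma, this holds if and only if $\Lambda_0(X)+\widehat BY+Y^\top\widehat B^\top<0$ for some $X>0$ and $Y$. That is condition 3) of Lemma 1 for (9). Under (C2), $\Sigma^\circ=\Sigma$. ∎

**Theorem 3.** If $\Sigma$ is stabilizable, then for every $x_0$,
$$\rho^*=\rho_{\rm lin}(\Sigma^\circ)=\lim_{\varepsilon\downarrow0}\rho^\circ_\varepsilon .$$
Under (C1), the infimum is unchanged if $\mathbb E|u|^p$ must have a finite time average for every $p\in(0,2)$. Under (C2), $\rho^*=\rho_{\rm lin}(\Sigma)$.

*Proof:* Let $u$ be admissible. By (6), the state $Tx$ and the input $(E^\top x,u^\flat)$ of $\Sigma^\circ$ have finite average second moments. They produce the same output as $\Sigma$, so Lemma 2 gives $\rho(u)\ge\rho_{\rm lin}(\Sigma^\circ)$. For the reverse inequality, let $h\downarrow0$ and then $\varepsilon\downarrow0$ in Lemma 6. The last two claims follow from Lemma 6 and Theorem 1. ∎

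**Corollary 1.** Assume (C1) and $C_j=0$ for all $j$. Then $\Sigma$ is stabilizable if and only if the deterministic pair $(A,\widehat B)$ is stabilizable. If, in addition, the regulator equations $XA_d=AX+\widehat BY$ and $HX=H_d$ have a solution, then $\rho^*=0$.

*Proof:* Both (7) and (9) are deterministic, so the first claim is Theorem 2. The trajectory $x=Xx_d$ solves (7) with zero error. With $K_\eta$ stabilizing, the policy $\eta=E^\top Xx_d-K_\eta(\xi-TXx_d)$ converges to it. Apply Theorem 3. ∎

**Remark 2.** By Lemmas 1 and 2, an improvement on the linear limits cannot have $p=2$. There is thus no conflict with [1], whose cost penalizes $\mathbb E|u|^2$.

**Remark 3.** Under (C1) the resets are causal functions of $w$, but $w$ need not be measured. Let $G$ have columns $C_jx+D_ju$, let $G^\dagger$ be its pseudoinverse, and let $w'$ be a Brownian motion generated by the controller. By Lévy's theorem,
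$$d\tilde w=G^\dagger\big(dx-(Ax+Bu)\,dt\big)+(I-G^\dagger G)\,dw'$$
defines a Brownian motion. It drives the same state equation and can replace $w$.

### C. Static cubic feedback

Let $J=1$, $D\ne0$, and $\operatorname{Im}B\subset\operatorname{Im}D$. Then $\mathcal N=\operatorname{Im}D$, and $u$ does not appear in (7). Choose $W$ with $DW=E$. With $s$ and $L$ as in (8), consider
$$u=W\big[\kappa(1+|s|^2)s-LCx\big]. \tag{10}$$

**Theorem 4.** In this setting, let $\Sigma$ be stabilizable. Let $(K_\eta,F_\eta)$ be any linear policy for $\Sigma^\circ$, with tracking error $\rho^\circ$. For all large $\kappa$, the closed loop (1), (10) has a unique global strong solution, and the following hold.

1. $\sup_t\mathbb E|x(t)|^2<\infty$, $\limsup_t t^{-1}\mathbb E\int_0^t|u|<\infty$, and $\sqrt{\rho(u)}\le\sqrt{\rho^\circ}+c/\kappa$, with $c$ independent of $\kappa$.
2. If $x_d=0$, there are $c_\kappa,\lambda,\theta>0$ such that, for all $x_0$ and $t$,
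$$\mathbb E|x(t)|^2\le c_\kappa e^{-\lambda t}|x_0|^\theta(1+|x_0|)^4 .$$

Consequently, $\rho^*$ is the infimum of $\rho$ over the feedbacks (10).

The proof is in Appendix F.

**Remark 4.** The input (10) has continuous paths. On any fixed horizon, saturating it at a high enough level changes the trajectory only with small probability. The mean square statements, however, are for the unsaturated feedback.

## IV. Examples

All values below are obtained in closed form.

First take $dx=(ax+bu)\,dt+u\,dw$ with $b\neq0$, $y=x$, $y_d=1$, and $Q=1$. A gain $k$ stabilizes if and only if $2bk-k^2>2a$, which is possible exactly when $2a<b^2$. A stationary mean $\bar x$ requires the mean input $\bar u=-a\bar x/b$ and gives the variance $\bar u^2/(2bk-k^2-2a)$. Minimizing the error over $k$ and $\bar x$ yields
$$\rho_{\rm lin}=\frac{a^2}{(b^2-a)^2}. \tag{11}$$
In contrast, $\mathcal N=\mathbb R$. For all $a$ and $b$, the plant is stabilizable and $\rho^*=0$. The feedback (10) is $u=\kappa(1+(x-1)^2)(x-1)$.

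Next take $dx=ax\,dt+u\,dw$ with $x,w\in\mathbb R^n$, a scalar input, and $a\ge0$. No gain stabilizes this plant. By Theorem 2, it is stabilizable if and only if $n\le2$.

Finally, take the spring–mass–damper system of [1],
$$A=\begin{bmatrix}0&1\\-5&-0.5\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}0.1&0.2\\0.2&0.3\end{bmatrix},\quad D=\begin{bmatrix}0\\0.1\end{bmatrix},\quad H=[1\ \ 0],$$
with $y_d=1$ and $Q=1$. The SARE with zero input weight is solved by
$$P=\frac1{102\theta^2+13.5\theta-26.75}\begin{bmatrix}\theta^2+50\theta+2675&\theta\\ \theta&1\end{bmatrix},\qquad\theta=\frac{\sqrt{54993}-107}{4}.$$
Under a linear policy with stationary mean output $\bar y$, the mean of $Cx+Du$ is $\bar y\,g$, where $g=(0.1,0.7)^\top$. Itô's formula for $|x-\mathbb Ex|_P^2$ shows that the stationary output variance is at least $\bar y^2g^\top Pg$. Hence
$$\rho_{\rm lin}(\Sigma)\ge\frac{g^\top Pg}{1+g^\top Pg}\approx5.55\times10^{-4}.$$

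The reduced plant is $d\xi=\eta\,dt+(0.1\xi+0.2\eta)\,dw$. With $0.1\xi+0.2\eta$ as input, it is the first example with $a=-0.5$ and $b=5$. Theorem 3 and (11) give
$$\rho^*=\frac1{2601}\approx3.84\times10^{-4}.$$
This value is approached as $\kappa\to\infty$ by
$$u=10\big[\kappa(1+s^2)s-2.75x_1-5.4x_2\big],\qquad s=x_2+25.5\Big(x_1-\frac{2600}{2601}\Big).$$

## V. Conclusion

Without a bound on expected control energy, the limits of mean square stabilization and tracking are the linear limits of the plant modulo its free directions. Under (C1), control-dependent noise supplies additional actuators. Under (C2), the linear limits bind every control. We have not computed $\mathcal N$ when neither condition holds, which requires at least two inputs and three Brownian motions. It also remains open when a continuous static feedback suffices outside the setting of Theorem 4.

## Appendix

We use two standard operations on controls. A control can be shifted to a bounded stopping time and conditioned on an event known at that time. It can also be continued from such a time by an independent copy of another control, selected from a countable list according to the past. In both cases the resulting noise is a Brownian motion.

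### A. Proof of Lemma 3

Let $u$ run $u_1$ for time $\tau_1$ and then $u_2$ for time $\tau_2\le1$. The triangle inequality gives
$$\|a_1+a_2+Z^u\|_{\tau_1+\tau_2}\le\sqrt2\,\|a_1+Z^{u_1}\|_{\tau_1}+\|a_2+Z^{u_2}\|_{\tau_2}+\sqrt{\tau_1}\,|a_2|. \tag{12}$$
So sums of free vectors are free. Scalar multiples are free because $Z^u$ is linear in $u$.

We claim that, for some $c_1\in(0,1]$,
$$\mathbb P\big(\|z+Z^u\|_{c_1}\ge c_1|Tz|\big)\ge c_1\quad\text{for all }z\text{ and all controls}. \tag{13}$$
Otherwise, by scaling, there are $z_i,u_i$ with $|Tz_i|=1$ and $\mathbb P(\|z_i+Z^{u_i}\|_{1/i}\ge1/i)<1/i$. Write $z_i=z_i'+z_i''$ with $z_i'\perp\mathcal N$ and $z_i''\in\mathcal N$. Along a subsequence, $z_i'$ converges to a unit vector $z'\perp\mathcal N$.

Apply (12) with $a_1=-z_i''$, $a_2=z_i$, and second control $u_i$. Since $a_1$ is free, the first control can be chosen so that $\tau_1$ and the first and third terms on the right tend to zero in probability. Thus $z'$ is free, a contradiction.

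Now put $c_0=c_1/3$, let $\tau\le c_0$, and let $\sigma$ be the first time at which $|T(a+Z^u)|\ge\lambda$. Partition $\{z:|Tz|\ge\lambda\}$ into countably many Borel cells of diameter at most $c_1\lambda/4$. Condition on the event that $\sigma\le\tau$ and $a+Z^u(\sigma)$ lies in a given cell. Apply (13) to a point of that cell and the control $u'(t)=u(\sigma+t)\mathbf 1_{\{\sigma+t\le\tau\}}$. With conditional probability at least $c_1$,
$$\sqrt2\,\|a+Z^u\|_\tau\ge\|a+Z^u(\sigma)+Z^{u'}\|_{c_1}\ge\Big(1-\frac{\sqrt2}4\Big)c_1\lambda ,$$
which implies $\|a+Z^u\|_\tau\ge c_0\lambda$. Summing over the cells proves (3). ∎

### B. Proof of Lemma 4

1\) Let $a\in\mathcal N$ and $0<\varepsilon\le c_0$. Choose $\tau\le\varepsilon$ and $u$ with $\mathbb P(\|a+Z^u\|_\tau>c_0\varepsilon/4)<c_0\varepsilon/4$. Stop at time $\tau$, or earlier if $|TZ^u|$ reaches $\varepsilon$ or $\int|a+Z^u|^2$ reaches $\varepsilon^2$. Call this an $(a,\varepsilon)$-attempt. It succeeds if it ends with $|a+Z^u|\le\varepsilon$. By (3), it succeeds with probability at least $1/2$.

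Starting at position $a$, make consecutive attempts until one succeeds, and apply zero input afterwards. The $i$-th is an $(a_i,\varepsilon_i)$-attempt, where $\varepsilon_i=2^{-i}\varepsilon$. The vector $a_i$ is taken from a countable dense subset of $\mathcal N$, within $\varepsilon_i$ of the projection of the current position onto $\mathcal N$.

Almost surely there are finitely many attempts, so this defines a control. It vanishes after time $\varepsilon$. Before attempt $i$, the position is within $\sum_{l<i}\varepsilon_l$ of $\mathcal N$, hence within $\varepsilon$ of $a_i$. The squared position therefore has integral at most $2\varepsilon^2\varepsilon_i+2\varepsilon_i^2$ during that attempt, and the final position has norm at most $2\varepsilon$. Thus, almost surely,
$$\|a+Z^u\|_{\tau}^2\le11\varepsilon^2\quad\text{for all }\tau\in[\varepsilon,1].$$

Run such controls for the columns of $G$ in consecutive time slots of length $\varepsilon$, and take them as the columns of $U$. Waiting for a slot adds at most $c\varepsilon$ to the squared norm. For small $\varepsilon$, Minkowski's inequality gives (4). This last step needs only mean square bounds for the individual columns.

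2\) Put $a=Bv$ and $G=\mathcal D(v)$. For an integer $N\ge2$, let $\tau=N^{-2}$ and perform $N$ rounds of length $2\tau$. In the first half of a round, apply $u=-v/(N\tau)$. This moves the position by $-a/N+G\alpha$, where $\alpha=-\Delta w/(N\tau)$ and $\Delta w$ is the Brownian increment. In the second half, apply $U\alpha$, where $U$ is an independent $\tau$-reset for $G$.

On $[0,2/N]$, the path $a+Z^u$ is the sum of three parts:

- a deterministic path from $a$ to $0$, of squared norm at most $2|a|^2/N$;
- the noise accumulated within the current first half, of mean squared norm $|G|^2/(2N)$;
- $N$ reset paths, each of mean squared norm at most $\tau^2\mathbb E|\alpha|^2=J/N^4$.

Minkowski's inequality gives $\mathbb E\|a+Z^u\|_{2/N}^2\le c/N$, so $a$ is free. ∎

### C. Proof of Lemma 5

Integrating (3) gives $\mathbb E\sup_{t\le\tau}|TZ^u|^2\le c\,\mathbb E\|a+Z^u\|_\tau^2$. By the definition of $u^\flat$, we have $|u^\flat|^2\le c\sum_j|TD_ju|^2$. Let $\sigma_l$ be the minimum of $\tau$ and the time at which $\int|u|^2$ reaches $l$. The Itô isometry and the identity $TBu=TBu^\flat$ give
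$$\mathbb E\int_0^{\sigma_l}|u^\flat|^2\le c\,\mathbb E\Big|TZ^u(\sigma_l)-\int_0^{\sigma_l}TBu^\flat\Big|^2\le c\,\mathbb E\sup_{t\le\tau}|TZ^u|^2+c\tau\,\mathbb E\int_0^{\sigma_l}|u^\flat|^2 .$$
The last term is finite. It can be absorbed on the left if $\tau\le\tau_0$, for a small $\tau_0\le c_0$. Letting $l\to\infty$ proves (5).

For (6), take an interval $[t',t'']$ of length at most $\tau_0$. The displacement of the shifted control is $x-x(t')-R$, where $R=\int Ax\,dt+\sum_j\int C_jx\,dw_j$ satisfies $\mathbb E\sup|R|^2\le c\,\mathbb E\int_{t'}^{t''}|x|^2$. So (5) with $a=0$ yields
$$\mathbb E\int_{t'}^{t''}|u^\flat|^2\le c\Big(\mathbb E|x(t')|^2+\mathbb E|x(t'')|^2+\mathbb E\int_{t'}^{t''}|x|^2\Big).$$
Put $t_0=0$. For $i\ge1$, choose $t_i\in[i\tau_0/2,(i+1)\tau_0/2)$ at which $\mathbb E|x|^2$ does not exceed its average over that interval. Summing over the intervals $[t_i,t_{i+1}]$ needed to cover $[0,t]$ proves (6). ∎

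### D. Proof of Theorem 1

1\) Since $Z^u$ takes values in $\operatorname{Im}\widehat B$, we have $\mathcal N\subset\operatorname{Im}\widehat B$.

For the converse, let $v$ be a basis vector from (C1), $G=\mathcal D(v)$, $a\in\operatorname{Im}G$, and $\varepsilon\in(0,1)$. Let $\beta$ be a Brownian motion in $\mathbb R^J$. Then $G\beta$ is a nondegenerate Brownian motion in a space of dimension at most two. Hence
$$\sigma=\inf\{\theta:|a+G\beta(\theta)|\le\varepsilon\}$$
is almost surely finite. Put
$$\gamma(\theta)=\frac{\varepsilon e^{-\theta}}{1+|a+G\beta(\theta)|}\quad(\theta<\sigma),\qquad\gamma(\theta)=1\quad(\theta\ge\sigma),$$
and let $\theta(t)$ be the inverse of $\theta\mapsto\int_0^\theta\gamma^2$. By Lévy's theorem, $w(t)=\int_0^{\theta(t)}\gamma\,d\beta$ is a Brownian motion.

Set $u(t)=v/\gamma(\theta(t))$ while $\theta(t)<\sigma$, and $u=0$ afterwards. Then
$$\sum_j\int_0^tD_ju\,dw_j=G\beta(\theta(t)\wedge\sigma),\qquad\int_0^\infty|u|^p\,dt=|v|^p\int_0^\sigma\gamma^{2-p}\,d\theta .$$
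For $p=2$ the last expression is $|v|^2\sigma<\infty$, so $u$ is a control. For $p<2$ it is at most $|v|^p\varepsilon^{2-p}/(2-p)$. In particular, the drift part of $Z^u$ is at most $c\varepsilon$.

The active phase lasts at most $\varepsilon^2/2$. During it,
$$\int|a+G\beta|^2dt=\int_0^\sigma|a+G\beta|^2\gamma^2\,d\theta\le\varepsilon^2/2.$$
Hence $\|a+Z^u\|_\varepsilon\le c\varepsilon$ almost surely, and $a$ is free. During this phase $(\theta(t),\beta(\theta(t)))$ solves an equation driven by $w$ with locally Lipschitz coefficients, so $u$ is a causal function of $w$.

It follows that $\operatorname{Im}D_j\subset\mathcal N$ for all $j$, and then $\operatorname{Im}B\subset\mathcal N$ by Lemma 4. Use the controls just constructed as the building blocks in the last step of Appendix B.1 and in Appendix B.2. Every reset is then a finite combination of these controls and of constant inputs, with constant or independent Gaussian coefficients. Its $p$-th moments are therefore integrable for $p<2$.

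2\) By compactness, there is $\theta>0$ with $\operatorname{tr}\Xi(v)-(2+\theta)\lambda_{\max}(\Xi(v))\ge\theta|v|^2$ for all $v$. Suppose $Sa\ne0$, and put $z=S(a+Z^u)$. While $z\neq0$,
$$\operatorname{drift}|z|^{-\theta}\le\theta|z|^{-\theta}\Big(\frac{|SB||u|}{|z|}-\frac{\theta|u|^2}{2|z|^2}\Big)\le c|z|^{-\theta}.$$
Optional stopping gives $\mathbb P(\inf_{t\le1}|z|\le\varepsilon)\le c(\varepsilon/|Sa|)^\theta$ for every control. So $a$ is not free, and $\mathcal N\subset\ker S$.

Consequently, if $TD_jv=0$ for all $j$, then $\Xi(v)=0$ and so $v=0$. Thus $u^\flat=u$.

Now let $a\in\mathcal N$. Lemma 4 gives controls with $\mathbb E\|a+Z^u\|_\delta^2\le\delta^2$. By (5), $\mathbb E\int_0^\delta|u|^2\le c\delta^2$. Both $a+Z^u(\delta)$ and $Z^u(\delta)$ therefore tend to zero in mean square as $\delta\downarrow0$, so $a=0$. ∎

### E. Proof of Lemma 6

Constants here may depend on $\varepsilon$, but not on $h$ or $i$. Let $\xi=Tx$, and put
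$$b=\sup_t|x_d|^2,\qquad a_i=\mathbb E|\xi(t_i)|^2,\qquad g_i=\mathbb E|\alpha_i|^2,\qquad m_i=a_i+g_i+b.$$
Integrals and suprema below are over $[t_i,t_{i+1}]$. The estimates also show, by induction, that each $m_i$ is finite.

Let $e(t)=E\alpha_i+Z^{U_i\alpha_i}(t-t_i)$. By (4) and independence,
$$\mathbb E|e(t_{i+1})|^2+\mathbb E\int|e|^2\le h^4m_i . \tag{14}$$
Put $\tilde x=x-e$ and $u_0=-K_u\xi-F_ux_d$. Then $\tilde x(t_i)=x(t_i)-E\alpha_i$ and
$$d\tilde x=(Ax+Bu_0)\,dt+\sum_j(C_jx+D_ju_0)\,dw_j,\qquad x=\tilde x+e .$$
This is a linear equation with square-integrable forcing. The standard estimates give
$$\mathbb E\sup|\tilde x|^2\le cm_i,\qquad\mathbb E\int|x|^2+\mathbb E\sup|\tilde x-\tilde x(t_i)|^2\le chm_i . \tag{15}$$
Since $LE=I$, we have $s=L(\tilde x-\tilde x(t_i))+F_\eta(x_d-x_d(t_i))+Le$. Therefore
$$g_{i+1}\le chm_i,\qquad\mathbb E\int|s|^2\le ch^2m_i . \tag{16}$$

Let $V$ and $\ell_\varepsilon$ be those of Lemma 2 for $\Sigma^\circ$, and put $v_i=\mathbb EV(\xi(t_i),x_d(t_i))$. The process $T\tilde x$ starts at $\xi(t_i)$. Its coefficients are those of (7) at the state $\xi$ and the input $(E^\top x,u_0)$. This input differs from the linear policy by $(s,0)$.

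Apply Itô's formula to $V(T\tilde x,x_d)$. Since $T\tilde x=\xi-Te$, its drift differs from the one in (2) by at most $c|e|(|x|+|x_d|)$. By (14) and (15), this difference contributes at most $ch^2m_i$. So does replacing $T\tilde x$ by $\xi$ at time $t_{i+1}$. With (16), we obtain
$$v_{i+1}-v_i+\mathbb E\int\ell_\varepsilon\le\int\big(|y_d|_Q^2-|Fx_d|_\Upsilon^2\big)+ch^2m_i . \tag{17}$$

By (14) and (15), $\mathbb E\int\ell_\varepsilon\ge\varepsilon\,\mathbb E\int|\xi|^2\ge\varepsilon ha_i/2-ch^2m_i$. Put $Y_i=v_i+hg_i$. For small $h$, (16) and (17) give
$$Y_{i+1}-Y_i\le-\frac{\varepsilon h}4(a_i+g_i)+chb . \tag{18}$$

Since $P>0$, we have $Y_i\ge v_i\ge-cb$. Summing (18) shows that the upper average of $m_i$ is at most $cb$. Summing (17) then shows that the upper time average of $\mathbb E\ell_\varepsilon$ is at most $\rho^\circ_\varepsilon+chb$. As $\ell_\varepsilon\ge|y-y_d|_Q^2+\varepsilon|x|^2$, statement 1) follows.

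If $b=0$, then $hm_i/c\le Y_i\le cm_i$. By (18), $m_i$ decays geometrically, and (15) gives statement 2).

Under (C1), independence and Jensen's inequality bound $\mathbb E\int|u|^p$ by $m_i^{p/2}$ times a constant depending on $h$ and $p$. This gives statement 3). ∎

### F. Proof of Theorem 4

Put $r=|s|$ and $\varphi=1+r^2$. Since $TB=TD=0$, the process $\xi=Tx$ solves (7) with $\eta=-K_\eta\xi-F_\eta x_d+s$. Since $LDW=I$,
$$ds=(f+\kappa\varphi\,LBWs)\,dt+\kappa\varphi s\,dw,\qquad|f|\le c(|\xi|+r+|x_d|).$$
The coefficients are locally Lipschitz, so there is a unique strong solution up to explosion.

Dividing $s$ by the stochastic exponential of $\int\kappa\varphi\,dw$ gives an absolutely continuous process, whose norm is also absolutely continuous. Hence, with $\mu=|LBW|$,
$$dr=\beta\,dt+\kappa\varphi r\,dw,\qquad|\beta|\le|f|+\mu\kappa\varphi r . \tag{19}$$
Choose $P_0>0$ such that $\xi^\top P_0\xi$ has drift $-|\xi|^2$ when $s=0$ and $x_d=0$.

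*Step 1: existence and averages.* Constants in this step do not depend on $\kappa$. For $q\in(2,3)$ close enough to $2$, Itô's formula and Young's inequality give
$$\operatorname{drift}(\xi^\top P_0\xi)^{q/2}\le-|\xi|^q/c+c(1+r^q).$$
In (19), complete the square in $\kappa\varphi r$ and use $\varphi\ge(1+r)^2/2$. This gives
$$\operatorname{drift}\frac r{1+r}\le|f|+\frac{\mu^2}2-\frac{\kappa^2}8(r^2+r^3),\qquad\operatorname{drift}\log(1+r)\le|f|+\frac{\mu^2}2 .$$
Let $\Psi_0$ be the sum of these three functions. It is nonnegative and radially unbounded. For large $\kappa$,
$$\operatorname{drift}\Psi_0\le c-\Psi_0/c-\kappa^2(r^2+r^3)/32 .$$
So there is no explosion. Localization and Fatou's lemma give
$$\mathbb E|\xi(t)|^q+\mathbb E\int_t^{t+1}(r^2+r^3)\le c(1+|x_0|^q),\qquad\limsup_{t\to\infty}\frac1t\mathbb E\int_0^t(r^2+r^3)\le\frac c{\kappa^2}. \tag{20}$$
In particular, $\mathbb E|u|$ has a finite upper time average.

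Let $\xi^\circ$ solve the equation of $\xi$ with $s=0$. The drift of $|\xi-\xi^\circ|_{P_0}^2$ is at most $-|\xi-\xi^\circ|^2/2+cr^2$. So the upper time average of $\mathbb E|\xi-\xi^\circ|^2$ is at most $c/\kappa^2$. Minkowski's inequality gives $\sqrt{\rho(u)}\le\sqrt{\rho^\circ}+c/\kappa$.

*Step 2: moments at fixed times.* Constants in this step may depend on $\kappa\ge1$. Fix $t$ and $R\ge1$, and put $t_0=\max(t-1/R,0)$. Let
$$\zeta=\tfrac12\log(1+r^{-2}),\qquad\text{so that}\qquad\frac1{2\varphi}\le\zeta\le\frac1{2r^2}.$$
For $r>0$, (19) gives $d\zeta=\big(\kappa^2/(2\zeta)+\Delta\big)dt-\kappa\,dw$. As long as $|\xi|\le R$,
$$\Delta\ge\frac{\kappa^2(r^2-1)}2-\mu\kappa-\frac{c(R+r)}{r\varphi}.$$
Thus $\Delta\ge0$ when $r\ge cR^{1/5}$, and $\Delta\ge-cRe^\zeta$ for all $r>0$.

For $t'\in[t_0,t]$, consider the backward planar heat kernel
$$\psi=\vartheta^{-1}\exp\Big(-\frac{\zeta^2}{2\kappa^2\vartheta}\Big),\qquad\vartheta=t-t'+R^{-4}\in[R^{-4},2/R].$$
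As a function of $r$, it extends smoothly to $r=0$, where it vanishes with its derivatives. By the heat equation, its drift is $-\zeta\psi\Delta/(\kappa^2\vartheta)$.

While $|\xi|\le R$, this drift is nonpositive if $r\ge cR^{1/5}$. Otherwise $\zeta\ge R^{-2/5}/c$, and the drift is at most
$$cR^9\zeta\exp\big(\zeta-R\zeta^2/(4\kappa^2)\big)\le c .$$

At time $t_0$ we have $\psi\le R$ if $t\ge1/R$, and $\psi\le c\zeta(0)^{-2}\le c(1+|x_0|)^4$ otherwise. At time $t$ we have $\psi\ge R^4/2$ on $\{r(t)\ge R\}$. Stopping when $|\xi|\ge R$ therefore gives
$$\mathbb P(r(t)\ge R)\le c(1+|x_0|)^4R^{-3}+R^{-q}\,\mathbb E\sup_{[t_0,t]}|\xi|^q .$$
By (20) and the standard estimate for the linear equation of $\xi$, the last expectation is at most $c(1+|x_0|^q)$. Hence, for any fixed $q'\in(2,q)$,
$$\sup_t\mathbb E|x(t)|^{q'}\le c(1+|x_0|)^4 . \tag{21}$$
This completes statement 1).

*Step 3: decay.* Let $x_d=0$, so that the origin is an equilibrium. Away from it, put $N=(|\xi|^2+r^2)^{1/2}$ and $\omega=\kappa\varphi r/N$. The coefficients of $\xi$ are bounded by $cN$. The process $r$ has diffusion coefficient $\omega N$ and drift bounded by $c(1+\omega)N$. Here $c$ does not depend on $\kappa$.

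For $\varepsilon\in(0,1)$, consider
$$\Psi_1=(N+4r)^{1/2},\qquad\Psi_2=(\xi^\top P_0\xi+\varepsilon^2r^2)^{1/4}.$$
Both are homogeneous of degree $1/2$ and smooth in $(\xi,r)$ away from the origin. Let $\Delta_i$ be the drift of $\Psi_i$ divided by $N^{1/2}$. By homogeneity, it suffices to estimate $\Delta_i$ at $N=1$.

Since $\partial_rN\ge0$ and $\partial_r^2N\le1$, we have $\partial_r^2\Psi_1\le\frac14(1+4r)^{-3/2}(10-16)$. All other terms in $\Delta_1$ are at most $c(1+\omega)$. So, for some $c_2>0$,
$$\Delta_1\le c_2-\omega^2/c_2 .$$

Next, $\partial_r^2\Psi_2\le\frac{\varepsilon^2}2(\xi^\top P_0\xi+\varepsilon^2r^2)^{-3/4}\le c\sqrt\varepsilon$. At $s=0$, concavity shows that the terms of $\Delta_2$ containing only $\xi$-derivatives sum to at most $-\frac14(\xi^\top P_0\xi)^{-3/4}|\xi|^2$. By continuity they remain uniformly negative for small $r$. For such $r$, both $\partial_r\Psi_2$ and $\partial_r\partial_\xi\Psi_2$ are $O(\varepsilon^2)$. Hence there are $r_0,c_3>0$ such that, for all small $\varepsilon$,
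$$\Delta_2\le-2c_3+c\sqrt\varepsilon\,\omega^2\quad(r\le r_0),\qquad\Delta_2\le c_\varepsilon(1+\omega)+c\sqrt\varepsilon\,\omega^2\quad(r>r_0).$$

Fix a small $\varepsilon$ with $c\sqrt\varepsilon\le c_3/(2c_2^2)$, and put $\Psi=\Psi_2+(c_3/c_2)\Psi_1$. For $r\le r_0$, the normalized drift of $\Psi$ is at most $-c_3$. For $r>r_0$ we have $\omega\ge\kappa r_0$, so the same bound holds when $\kappa$ is large.

Since $\Psi$ is comparable to $|x|^{1/2}$, localization gives
$$\mathbb E|x(t)|^{1/2}\le ce^{-t/c}|x_0|^{1/2}.$$
Hölder's inequality between this bound and (21) proves statement 2). The final claim of the theorem follows from statement 1) and Theorem 3. ∎
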